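# Estimating Density and Relative Density under Strong Mixing without a Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots$ be a stationary sequence in a complete separable metric space, with marginal law $P$, and suppose it is strongly mixing in Rosenblatt's sense. Nothing is assumed about how fast the mixing coefficients tend to zero. It is shown that, once a vanishing fraction of the observations is set aside, each of polynomially many prescribed functions $0\le f\le1$ has sample sum at most $(1+\varepsilon)nEf+n^\varepsilon$.

This determines which windows are safe for the whole class. In $\mathbb R^s$, take a bounded probability density as kernel and a nonrandom window $1/b_n$. The kernel estimate is almost surely $L^1$ consistent for every stationary strongly mixing sequence with a marginal density if and only if
$$b_n\to\infty\qquad\text{and}\qquad\limsup_n\frac{s\log b_n}{\log n}<1.$$

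In a metric space, suppose that $P$ has upper local dimension at most $s$ and satisfies Lebesgue's differentiation theorem. With the same windows and a regular kernel, MacQueen's estimate of the relative density converges in probability, and a median version converges almost surely. This holds for all pairs from a set of probability one at which the relative density exists, the values $0$ and $\infty$ included.

**1. Introduction.** This paper concerns the choice of the window in a kernel estimate when the strength of dependence among the observations is unknown.

More precisely, let $M$ be a complete separable metric space with distance $d$ and closed spheres $S(x,r)$. Let $(X_t)$ be a stationary sequence in $M$, extended to all integer times, with marginal law $P$. MacQueen, following Rosenblatt (1971), used a ratio of kernel averages with window $1/b$ to estimate the *relative density*
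$$R(x,y)=\lim_{r\to0}P(S(x,r))/P(S(y,r)).$$
He assumed only ergodicity of the sequence, since little can be known about the dependence in the data he had in mind. His theorem fixes $b$ first and then asks for a sample size that depends on $b$ and on the unknown process. It does not say which $b$ may be used with $n$ observations.

Under ergodicity alone there is no answer. Györfi and Lugosi (1992) showed that the kernel density estimate can fail, and Adams and Nobel (1998) showed that every density estimate can. For independent observations in $\mathbb R^s$ the answer is complete: Devroye (1983) proved that $b_n\to\infty$ and $b_n^s/n\to0$ are necessary and sufficient for $L^1$ consistency.

Between these cases lies the *strong mixing* condition of Rosenblatt (1956), the weakest of the usual mixing conditions of time series analysis. It requires that
$$\alpha(q)=\sup\{|\Pr(A\cap A')-\Pr(A)\Pr(A')|:A\in\sigma(X_t,t\le0),\ A'\in\sigma(X_t,t\ge q)\}$$
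tend to zero. The consistency theorems under this condition tie the window to the rate of decay of $\alpha$. See Tran (1989), Györfi, Härdle, Sarda and Vieu (1989), Bosq (1998) and Hansen (2008). The standard bound for the integrated variance has order $b^sn^{-1}\sum_{q<n}\alpha(q)$ (Rio, 2017, Chapter 1). When $\alpha(q)$ has order $1/\log q$, this bound is useful only for $b^s=o(\log n)$. No sequence $b_n\to\infty$ makes it vanish for all rates.

It is shown here that the rate is irrelevant to consistency. One may let $b^s$ be as large as $n^{0.99}$, however slowly $\alpha$ decreases, and the $L^1$ convergence is almost sure. The exact range of admissible windows is found, and it is strictly smaller than Devroye's.

The closest earlier results without rates use other hypotheses. For absolutely regular sequences, a smaller class, comparison with independent variables gives the uniform laws of Nobel and Dembo (1993) and the estimates of long blocks of Marton and Shields (1994). Györfi and Masry (1990) assume a conditional density given the past. Adams and Nobel (2010) need only ergodicity, but their Vapnik–Chervonenkis class of sets does not change with $n$.

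**2. The method.** A *test of width* $w$ is a measurable function $f:M^w\to[0,1]$. Write $f_t=f(X_t,\ldots,X_{t+w-1})$ and $Ef=Ef_0$. Call nonrandom finite families $\mathcal F_n$ of tests *polynomial* if, for some $c$, they have at most $n^c$ members for all large $n$.

**Theorem 1.** *Let $(X_t)$ be stationary and strongly mixing, let the families $\mathcal F_n$ be polynomial, and let $\varepsilon>0$. There is a measurable function $L$ of the sequence, finite a.s., with the following property. Put $L_t=L((X_{t+i})_{i\in\mathbb Z})$. With probability one, for every $n$, every interval $T$ of $n$ consecutive times, and every $f\in\mathcal F_n$, of width $w$ say,*
$$\sum_{t\in T,\ L_t\le n}f_t\le(1+\varepsilon)\,n\,Ef+w\,n^\varepsilon.\tag{1}$$

The proof is in the Appendix.

The omitted times are the same for all the tests, and they are few. Strong mixing implies ergodicity, so the proportion of $t\le n$ with $L_t>N$ tends a.s. to $\Pr(L_0>N)$. Letting $N$ increase gives
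$$n^{-1}\#\{1\le t\le n:L_t>n\}\to0\quad\text{a.s.}\tag{2}$$

The difficulty in Theorem 1 is that each use of strong mixing costs an additive error $\alpha(q)$. This cannot be paid once for each test, or even once for each sample size. The proof pays it only once. The excess counts, for all tests and sample sizes, are put in one bounded vector computed from the past and another computed from the future. An excess that persists through many time scales makes these vectors overlap. But each coordinate is usually zero, so independent copies would hardly overlap, and a covariance inequality that does not depend on dimension gives a contradiction.

That inequality is due to Dehling and Philipp (1982). The induction over time scales has a precedent in Ibragimov's (1975) treatment of the maximal correlation coefficient. Bounding an upper tail after deleting a few terms is an idea from random graph theory; see Janson and Ruciński (2004).

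Lower bounds follow from (1) by conservation of mass. Write $P_nf=n^{-1}\sum_{t=1}^nf_t$.

**Corollary.** *Under the hypotheses of Theorem 1, let $\theta<1$. With probability one,*
$$\sum_{i=1}^m|P_nf^{(i)}-Ef^{(i)}|\to0,$$
*uniformly over all choices of $f^{(1)},\ldots,f^{(m)}\in\mathcal F_n$ of a common width $w$ with $\sum_if^{(i)}=1$ and $mw\le n^\theta$.*

Indeed, the differences add to zero, so the displayed sum is twice the sum of their positive parts. By (1) it is at most
$$2\varepsilon+2n^{\theta+\varepsilon-1}+2n^{-1}\#\{1\le t\le n:L_t>n\}.$$
Now use (2), with $\varepsilon<1-\theta$ arbitrarily small.

Thus the sample frequencies of a prescribed partition into at most $n^\theta$ cells converge in total variation. Taking the pairs $f,1-f$ gives a strong law that is uniform over polynomially many tests of width $O(n^\theta)$. The tests may change arbitrarily with $n$.

**3. The estimate.** First let $M=\mathbb R^s$. Let $G$ be a bounded probability density, and put
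$$h_{n,b}(x)=\frac{b^s}{n}\sum_{t=1}^nG(b(x-X_t)).$$

**Theorem 2.** *For nonrandom numbers $b_n>0$, the following are equivalent.*

*(i) $b_n\to\infty$ and $\limsup_n s\log b_n/\log n<1$.*

*(ii) For every stationary strongly mixing sequence with a marginal density $h$, $\int|h_{n,b_n}-h|\to0$ a.s.*

*(iii) The same holds with convergence in probability.*

*Moreover, for every such sequence and every $0<\gamma<1/s$,*
$$\sup_{0<b\le n^\gamma}\int|h_{n,b}-Eh_{n,b}|\to0\quad\text{a.s.}\tag{3}$$

No smoothness of $h$ is required, and the pairs $(X_0,X_t)$ need not have densities.

Now return to a general $M$. Suppose that, for some real $s>0$, the following hold.

(A) For $P$-almost every $x$, $\ \limsup_{r\to0}\log P(S(x,r))/\log r\le s$.

(B) For every bounded measurable $g$, the $P$-average of $g$ over $S(x,r)$ tends to $g(x)$ as $r\to0$, for $P$-almost every $x$.

Both hold for every law on $\mathbb R^s$, with any norm. They also hold in any $M$ if $P(S(x,r))$ has exact order $r^s$ at almost every $x$. For (B) in these cases see Federer (1969, Sections 2.8 and 2.9).

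Call $K$ a *regular kernel* if it is Lipschitz and non-increasing on $[0,\infty)$, with $K(0)=1$, $K(\infty)=0$ and $|K'(z)|\le Ce^{-z}$ almost everywhere. The normal, exponential and triangular kernels are regular. MacQueen's estimate is
$$R_{n,b}(x,y)=\frac{p_{n,b}(x)}{p_{n,b}(y)},\qquad p_{n,b}(x)=\frac1n\sum_{t=1}^nK(b\,d(x,X_t)).$$
Write $p_b(x)=Ep_{n,b}(x)$, and give $0/0$ any value.

A second estimate uses the median device of Nemirovsky and Yudin (1983). Fix $0<\theta<1$. Average $K(b\,d(x,X_t))$ over each run of $\lceil n^\theta\rceil$ consecutive observations in the sample, and let $p^*_{n,b}(x)$ be a median of these overlapping averages. Put $R^*_{n,b}(x,y)=p^*_{n,b}(x)/p^*_{n,b}(y)$.

**Theorem 3.** *Let $(X_t)$ be stationary and strongly mixing, let $P$ satisfy (A) and (B), and let $K$ be regular. There is a set $M_1$ with $P(M_1)=1$ such that, for $x\in M_1$ and $0<\gamma<1/s$,*
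$$E\left|\frac{p_{n,b}(x)}{p_b(x)}-1\right|\to0\qquad\text{as }n,b\to\infty\text{ with }b\le n^\gamma.\tag{4}$$
*Suppose $x,y\in M_1$ and $R(x,y)$ exists in $[0,\infty]$. Let $b_n\to\infty$ be nonrandom, with $b_n\le n^\gamma$ for large $n$. Then $R_{n,b_n}(x,y)\to R(x,y)$ in probability. If $\gamma s<\theta<1$, then $R^*_{n,b_n}(x,y)\to R(x,y)$ a.s.*

Both proofs are in the Appendix. The values $0$ and $\infty$, which MacQueen left for later treatment, occur in his example of a law carried partly by a square and partly by its diagonal.

**4. Conditional odds and joint distributions.** Let $(Y_t)$ be real, stationary and strongly mixing, and fix $k$. The blocks $X_t=(Y_t,\ldots,Y_{t+k})$ are again strongly mixing. With the maximum distance, (A) and (B) hold for $s=k+1$, whatever their law.

MacQueen's conditional odds ratio for two next values $u,v$, given a past $z\in\mathbb R^k$, is $R((z,u),(z,v))$. For almost every $z$, the set of $u$ with $(z,u)\in M_1$ has conditional probability one. So Theorem 3 applies to all $u,v$ in this set for which the ratio exists. If the blocks have a density, the ratio at Lebesgue points of positive density is the ratio of the conditional densities.

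The length of the blocks may also grow. Let $(Y_t)$ be stationary and strongly mixing with finitely many values and entropy $H$ per observation. Suppose $k_n\to\infty$ and $k_n\le(\log n)/(H+\delta)$, where $\delta>0$. *Then the total variation distance between the sample and true distributions of words of length $k_n$ tends to zero a.s.* Marton and Shields (1994) obtained this range of lengths for absolutely regular sequences.

To prove it, give a separate cell to each word of probability at least $e^{-k_n(H+\delta/2)}$. There are at most $n^{(H+\delta/2)/(H+\delta)}$ such words. Put the others in one cell, whose probability tends to zero by the Shannon–McMillan theorem, and apply the Corollary.

**5. Choice of the window.** Since (3) is uniform in $b$, the window in the Euclidean case may be computed from the sample. Cross-validation may be used, or MacQueen's probability concordance, provided the search is confined to $a_n\le b\le n^\gamma$ with $a_n\to\infty$ and $\gamma<1/s$. The resulting density estimate is a.s. $L^1$ consistent under strong mixing. The customary choice $b=n^{1/(s+4)}$ is also admissible.

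These are statements of consistency, and no rate of convergence is asserted. Almost sure convergence at individual points is proved only for the median estimate. Strong mixing also remains a real assumption, since some autoregressions with discrete disturbances fail to satisfy it (Andrews, 1984).

## APPENDIX.

**Proof of Theorem 1.** Three lemmas are needed. Norms without a subscript are Euclidean.

**Lemma 1** (Dehling and Philipp, 1982). *Let $U,V$ take values in a separable real Hilbert space, with $\|U\|^2,\|V\|^2\le A$. If $U$ is determined by $(X_t)_{t\le0}$ and $V$ by $(X_t)_{t\ge q}$, then*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8A\,\alpha(q).$$

By approximation, suppose the vectors take finitely many values $u_i,v_j$. The difference is $\sum c_{ij}\langle u_i,v_j\rangle$, where $c_{ij}$ is the covariance of the indicators of $\{U=u_i\}$ and $\{V=v_j\}$. For any signs $\sigma_i,\tau_j$ we have $|\sum c_{ij}\sigma_i\tau_j|\le4\alpha(q)$. Grothendieck's inequality says that replacing the products of signs by inner products of vectors in the unit ball increases this maximum by a factor less than 2. This proves the lemma.

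The next lemma takes the place of the Borel–Cantelli lemma.

**Lemma 2.** *For $l\ge1$, let $U_l,V_l$ be random vectors of the same finite dimension with nonnegative coordinates. Suppose $U_l$ is determined by $(X_t)_{t\le0}$ and $V_l$ by $(X_t)_{t\ge l}$. Suppose that, for a constant $D>0$,*
$$\|U_l\|^2+\|V_l\|^2\le\min\{1,\ D\langle U_l,V_l\rangle+e_l\},\tag{5}$$
*where $e_l\ge0$ and $\sum e_l<\infty$ a.s. If each coordinate of each $U_l$ is nonzero with probability at most $1/(4(D+2)^2)$, then $\sum_l\langle U_l,V_l\rangle<\infty$ a.s.*

Let $\eta$ be the probability that the series diverges. Fix $k$. Form a vector $U$ by listing $U_k,U_{k+1},\ldots$, but replace $U_l$ by zero if $\sum_{k\le i<l}\|U_i\|^2>D+1$. Form $V$ in the same way, using the norms of the $V_i$. Then $\|U\|^2,\|V\|^2\le D+2$, and Lemma 1 applies with $q=k$.

Suppose $\sum_{l\ge k}e_l\le1$. By (5), neither $U_l$ nor $V_l$ is replaced as long as $\sum_{k\le i<l}\langle U_i,V_i\rangle\le1$. If the series diverges, it follows that $\langle U,V\rangle\ge1$. Hence
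$$\liminf_{k\to\infty}E\langle U,V\rangle\ge\eta.$$
Where the series converges, (5) shows that $U$ and $V$ tend to zero a.s. as $k\to\infty$. So the upper limits of $E\|U\|^2$ and $E\|V\|^2$ are at most $(D+2)\eta$.

The Schwarz inequality, applied to each coordinate, gives
$$\|EU\|^2\le\frac{E\|U\|^2}{4(D+2)^2}.$$
Therefore $\limsup_k\langle EU,EV\rangle\le\eta/2$. Since $\alpha(k)\to0$, Lemma 1 gives $\eta\le\eta/2$. Thus $\eta=0$, as required.

Call a finite interval $I$ of times *heavy* for $f$ if $\sum_{t\in I}f_t>(1+\varepsilon)|I|Ef$. Given an even integer $B\ge4$, let $j(f)$ be the least $j$ with $B^j\ge2w$, where $w$ is the width of $f$. Given also $\kappa>0$, call $j\ge j(f)$ *ordinary* for $f$ if a fixed interval of length $B^j$ is heavy with probability at most $\kappa$, and *exceptional* otherwise.

**Lemma 3.** *The number of exceptional $j$ is bounded by a number $Q$ that does not depend on $f$.*

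We may assume $Ef>0$. Let $Z_j$ be the average of $f_t/Ef$ over an interval of length $B^j$. Then $Z_{j+1}$ is distributed as the average of $B$ consecutive copies $Z^{(1)},\ldots,Z^{(B)}$ of $Z_j$. Pair the first copy with the third and use convexity of $e^{-z}$. This gives
$$Ee^{-Z_j}-Ee^{-Z_{j+1}}\ge B^{-1}E\big(e^{-Z^{(1)}/2}-e^{-Z^{(3)}/2}\big)^2.$$
Since $EZ_j=1$, we have $\Pr(Z_j\le1+\varepsilon/2)\ge\varepsilon/(2+\varepsilon)$. For $j\ge j(f)$, the first and third copies use observations at least $B^j/2$ apart. So for exceptional $j$,
$$\Pr(Z^{(1)}>1+\varepsilon,\ Z^{(3)}\le1+\varepsilon/2)\ge\frac{\kappa\varepsilon}{2+\varepsilon}-\alpha(B^j/2).$$
Apart from a fixed number of small $j$, each exceptional $j$ therefore lowers $Ee^{-Z_j}$ by a fixed positive amount. These expectations are non-increasing and lie in $[0,1]$, which proves the lemma.

*Constants and blocks.* By taking $L$ larger than a constant we may discard finitely many $n$. So assume $|\mathcal F_n|\le n^c$ for every $n$, with $c\ge0$. Choose an even $B\ge8$ and then an integer $\nu$ such that
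$$B^{\varepsilon/2}\ge113,\qquad4^\nu\ge2B^{c+1}.$$
Put $D=2B^{2\nu+3}$ and $\kappa=1/(4B(D+2)^2)$, and take $Q$ from Lemma 3.

Let $a_0,a_1,\ldots$ be independent digits, uniform on $\{0,\ldots,B-1\}$ and independent of $(X_t)$. Put $\sigma_j=\sum_{i<j}a_iB^i$. The *blocks of rank $j$* are the integer intervals
$$[kB^j-\sigma_j,\ (k+1)B^j-\sigma_j),\qquad k\in\mathbb Z.$$
Each block of positive rank has $B$ children, numbered $0,\ldots,B-1$ from the left. Let $I_j$ be the block of rank $j$ containing $0$. It is child $a_j$ of $I_{j+1}$. The law of this system of blocks is invariant under time shifts.

At *stage* $l\ge1$, put $J=2^l$ and $\mathcal F=\bigcup_{n\le B^J}\mathcal F_n$. This stage will serve the sample sizes $B^{J/2}<n\le B^J$. The choice of $\nu$ gives
$$|\mathcal F|\,2^{-2\nu J}\le2^{-J}.\tag{6}$$

*The excess vectors.* For each block $I$ of rank $j\le J$, define vectors $\tilde y_I$ and $y_I$, indexed by $\mathcal F$, by induction on $j$. Put $\tilde y_I(f)=0$ if $j<j(f)$ or if $I$ is not heavy for $f$. Otherwise put
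$$\tilde y_I(f)=\begin{cases}
2^{-J}|I|^{-1}\sum_{t\in I}f_t,&j=j(f),\\[2pt]
28^{-1}\sum_{I'}y_{I'}(f),&j-1\text{ ordinary for }f,\\[2pt]
(28B)^{-1}\sum_{I'}y_{I'}(f),&j-1\text{ exceptional for }f,
\end{cases}$$
where $I'$ runs over the children of $I$. Then put
$$y_I=\frac{\tilde y_I}{\max\{1,\|\tilde y_I\|_{2\nu}\}},\qquad m_I=\sum_fy_I(f)^{2\nu}\le1.$$
By (6) and Minkowski's inequality, the divisor is at most $B/28+1\le B$. It exceeds 1 only if $m_I=1$.

Tests of width greater than $B^j/2$ have not yet entered at rank $j$. So, given the blocks, $y_I$ depends only on the observations in $I$ and the next $B^j/2$ observations.

Let $I$ have rank $j+1$, and let $y_0,\ldots,y_{B-1}$ be the vectors of its children. We claim that
$$m_I\le\frac1{2B}\sum_{I'}m_{I'}+B^{2\nu}\sum_{i'-i\ge4}\ \sum_{f:\ j\text{ ordinary}}y_i(f)^\nu y_{i'}(f)^\nu+2^{-J}.\tag{7}$$
Fix $f$. Let $y^*$ be the largest of the $y_i(f)$, attained at $i^*$, and let $y'$ be the largest among those with $|i-i^*|\ge4$. If $j$ is ordinary, then
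$$\tilde y_I(f)\le(7y^*+By')/28\le\max\{y^*/2,\ By'\},$$
and so
$$\tilde y_I(f)^{2\nu}\le4^{-\nu}(y^*)^{2\nu}+B^{2\nu}(y^*y')^\nu.$$
If $j$ is exceptional, then $\tilde y_I(f)\le y^*/28$ and the first term suffices. The tests entering at rank $j+1$ are covered by (6). Summing over $f$, with $4^{-\nu}\le1/(2B)$, proves (7).

*Past and future.* Write $m_j=m_{I_j}$. For $l\le j<J$, let $y_0,\ldots,y_{B-1}$ now belong to the children of $I_{j+1}$. If $j$ is ordinary for $f$, put
$$u_j(f)=\frac1B\sum_{i\le a_j-2}y_i(f)^\nu,\qquad v_j(f)=\frac1B\sum_{i\ge a_j+2}y_i(f)^\nu.$$
Set all other coordinates equal to zero, and write $o_j=\langle u_j,v_j\rangle$.

Let $\mathcal G_j$ be generated by the shifted sequence $(X_{t-\sigma_J})_{t\in\mathbb Z}$ and the digits $a_j,\ldots,a_{J-1}$. Both $m_j$ and $o_j$ are $\mathcal G_j$-measurable. By stationarity the shifted sequence is independent of the digits, so $a_j$ is uniform given $\mathcal G_{j+1}$. Put
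$$\bar m_j=E(m_j\mid\mathcal G_{j+1}),\qquad\bar o_j=E(o_j\mid\mathcal G_{j+1}).$$
Thus $\bar m_j$ is the average of $m_{I'}$ over the children of $I_{j+1}$. The Schwarz inequality gives
$$\|u_j\|^2+\|v_j\|^2\le\bar m_j\le1.\tag{8}$$
A pair with $i'-i\ge4$ contributes to $o_j$ when $a_j=i+2$, which has conditional probability $1/B$. So (7) gives
$$m_{j+1}\le\tfrac12\bar m_j+\tfrac12D\,\bar o_j+2^{-J}.\tag{9}$$

In the following sums $j$ runs from $l$ to $J-1$. Put
$$\Delta=\sum(\bar m_j-m_j),\qquad\Delta'=\sum(\bar o_j-o_j).$$
Each is a sum of reversed martingale differences bounded by 1, so $E|\Delta|$ and $E|\Delta'|$ are at most $\sqrt J$. Since $\sum\bar m_j\le1+\sum m_{j+1}+\Delta$, summing (9) yields
$$\frac1J\sum\bar m_j\le\frac DJ\sum o_j+e_l,\qquad e_l=\frac{4+2|\Delta|+D|\Delta'|}{J}.\tag{10}$$
Here $Ee_l=O(2^{-l/2})$, and hence $\sum_le_l<\infty$ a.s.

Let $U_l=J^{-1/2}(u_j)_{l\le j<J}$ and $V_l=J^{-1/2}(v_j)_{l\le j<J}$. By (8) and (10), these satisfy (5).

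Now fix all the digits. A whole child separates $I_j$ from each child used in $u_j$ or $v_j$. Thus $u_j$ depends only on observations at negative times, and $v_j$ only on observations after time $B^j\ge l$. A coordinate $u_j(f)$ can be nonzero only if $j$ is ordinary for $f$ and one of $B$ fixed intervals of length $B^j$ is heavy. This has probability at most $B\kappa$.

So Lemma 2 applies for almost every choice of digits, and $\langle U_l,V_l\rangle\to0$ a.s. By (10),
$$\frac1J\sum_{j=0}^Jm_j\le\frac{l+1}J+D\langle U_l,V_l\rangle+2e_l\to0\quad\text{a.s.}\tag{11}$$

*The omitted times.* Call $t$ *good at stage $l$* if at most $J/\log_2B$ of the blocks of rank at most $J$ containing $t$ have $m_I=1$. By (11) and shift invariance, with probability one every $t$ is good at all sufficiently late stages.

For $f\in\mathcal F$ of width $w$, and any block $I$ of rank at most $J$, we claim that
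$$\sum_{t\in I,\ t\text{ good}}f_t\le(1+\varepsilon)|I|Ef+2wB^{Q+1}112^J.\tag{12}$$
This is clear if the rank is below $j(f)$, since then $|I|<2w$. Otherwise, consider the blocks contained in $I$, including $I$ itself, that have rank at least $j(f)$ and are not heavy. The maximal ones are disjoint, so together they contribute at most $(1+\varepsilon)|I|Ef$.

For the remaining times, expand the recursion as $y_I(f)=\sum_{t\in I}\omega_tf_t$, with $\omega_t\ge0$. If a remaining time is good, the divisors along its chain of blocks have product at most $2^J$. There are at most $Q$ exceptional ranks, and $B^{j(f)}\le2Bw$. Hence
$$\omega_t\ge2^{-J}(2Bw)^{-1}\,28^{-J}B^{-Q}\,2^{-J}.$$
Since $y_I(f)\le1$, this proves (12).

Let $B^{J/2}<n\le B^J$. An interval of $n$ times is a disjoint union of at most $2B(J+1)$ blocks of rank at most $J$. Also $n^\varepsilon\ge113^J$. So for $n$ at least some constant $n_0$, summing (12) gives the bound in (1) for the good times. Let $L'_t$ be the least $N\ge n_0$ such that, for every $n\ge N$, the time $t$ is good at the stage serving $n$. Then $L'_t$ is finite a.s., and (1) holds with $L'_t$.

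It remains to remove the digits. Let $L_t$ be the least $N$ with
$$\Pr(L'_t\le N\mid X)\ge1/(1+\varepsilon),$$
the conditional probability being the integral over the digits. This is an a.s. finite function of the sequence shifted by $t$, and
$$1_{\{L_t\le n\}}\le(1+\varepsilon)\Pr(L'_t\le n\mid X).$$
Integrating over the digits gives (1) with its right side multiplied by $1+\varepsilon$. Starting with a smaller $\varepsilon$, and increasing $n_0$, completes the proof.

**Proof of Theorem 2.** To prove (3), choose $\gamma<\gamma'<1/s$. Take as cells the cubes of a grid of side $n^{-\gamma'}$ that meet $[-\log n,\log n]^s$, together with the complement $A_0$ of their union. For some $\theta<1$ there are eventually at most $n^\theta$ cells. By the Corollary,
$$\delta_n=\sum_A|P_n(A)-P(A)|\to0\quad\text{a.s.}$$
Move the mass that $P_n$ and $P$ give each cube to its center. For $b\le n^\gamma$, this changes each of the two smoothed measures in $L^1$ by at most
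$$\zeta_n=\sup_{\|v\|_\infty\le n^{\gamma-\gamma'}}\int|G(z+v)-G(z)|\,dz,$$
which tends to zero. The supremum in (3) is therefore at most $2\zeta_n+\delta_n+P_n(A_0)+P(A_0)$. This tends to zero a.s., because $P(A_0)\to0$.

Since $Eh_{n,b}\to h$ in $L^1$ as $b\to\infty$, (i) implies (ii). Clearly (ii) implies (iii).

Now assume (iii). If $b_n$ were bounded along a subsequence, the estimates would be uniformly bounded there, and could not approach the uniform density on a sufficiently small cube. So $b_n\to\infty$. The other condition in (i) requires a construction.

Let $\rho(q)$ be the supremum of the correlations between square integrable functions of a stationary sequence at times $t\le0$ and at times $t\ge q$. Then $\alpha(q)\le\rho(q)$. We use the theorem of Csáki and Fischer (1963): for countably many independent sequences observed jointly, $\rho(q)$ is the supremum of their separate coefficients. Combining independent chains in this way is a familiar source of examples (Bradley, 2007).

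**Lemma 4.** *Let $0<\varepsilon\le1/4$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $F$ be any nonempty finite set. There is a stationary sequence $(\xi_t)$, with each $\xi_t$ uniform on $F$, such that $\rho(1)\le6\varepsilon$ and $\rho(q)\to0$, and such that with probability at least $1-\varepsilon$ the variables $\xi_1,\ldots,\xi_n$ take at most $n^{1-3\varepsilon/4}$ different values.*

Take a stationary renewal process with two kinds of gaps. For $1\le g\le n$, a gap is *linked*, and of length $g$, with probability
$$c_g=g^{-\varepsilon}-(g+1)^{-\varepsilon}\le\varepsilon g^{-1-\varepsilon}.$$
With the remaining probability $\beta=(n+1)^{-\varepsilon}$ it is *fresh*, and its length is geometric on $\{1,2,\ldots\}$ with mean $n/\varepsilon$. Each renewal carries a mark in $F$. The mark is kept across a linked gap, and is drawn anew, uniformly, across a fresh one. This marked process is a function of a finite irreducible aperiodic Markov chain, so its coefficients $\rho(q)$ tend to zero.

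Let $\tau$ be a gap length and $\mu=E\tau=\sum gc_g+\beta n/\varepsilon$. Since $\sum gc_g\le\frac43\varepsilon n^{1-\varepsilon}$, we have
$$\mu\le2n^{1-\varepsilon}/\varepsilon,\qquad\eta:=\mu^{-1}\sum gc_g\le2\varepsilon^2.$$
Also, for $0\le i\le n$,
$$\Pr(\tau>i)=(i+1)^{-\varepsilon}-\beta+\beta(1-\varepsilon/n)^i\ge(1-\varepsilon)(i+1)^{-\varepsilon}.\tag{13}$$

Let $-a\le0$ and $a'\ge1$ be the consecutive renewal times on either side of the origin, with marks $W,W'$. The gap between them is linked with probability $\eta$. The past, $(a,W)$, $(a',W')$ and the future form a Markov chain in that order. So to bound $\rho(1)$ it suffices to consider $\varphi(a,W)$ and $\psi(a',W')$ with mean zero and variance one.

Given that the gap is fresh, these two variables are independent. Moreover $|E[\varphi;\text{fresh}]|=|E[\varphi;\text{linked}]|\le\sqrt\eta$, and likewise for $\psi$. Hence
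$$|E[\varphi\psi;\text{fresh}]|\le\eta/(1-\eta)\le\varepsilon.$$
For linked gaps, use the renewal formulas
$$\Pr(a=i)=\frac{\Pr(\tau>i)}\mu,\qquad\Pr(a'=j)=\frac{\Pr(\tau\ge j)}\mu,\qquad\Pr(a=i,a'=j,\text{linked})=\frac{c_{i+j}}\mu,$$
the last for $i+j\le n$. Put $x_i=E[\varphi^2;a=i]^{1/2}$ and $z_j=E[\psi^2;a'=j]^{1/2}$. Each mark is uniform given the gaps. So the Schwarz inequality and (13) give
$$|E[\varphi\psi;\text{linked}]|\le\frac{\varepsilon}{1-\varepsilon}\sum_{i\ge0,\ j\ge1}\frac{x_iz_j}{i+j}\le\frac{\pi\varepsilon}{1-\varepsilon}.$$
The last step is Hilbert's inequality, since $\sum x_i^2=\sum z_j^2=1$. Together the two bounds give $\rho(1)\le6\varepsilon$.

Now take an infinite list of independent copies of the marked process. Let $\xi_t$ be the mark of the first copy having a renewal at $t$. It is uniform on $F$, and the assertions about $\rho$ follow from the Csáki–Fischer theorem.

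With probability at least $1-1/n$, only the first $N=\lceil2\mu\log n\rceil$ copies are used at times $1,\ldots,n$. In one copy, the expected number of fresh gaps ending at these times is $n\beta/\mu\le1$. So the expected number of different marks shown by the first $N$ copies is at most $2N=O(n^{1-\varepsilon}\log n)$. Markov's inequality completes the proof of the lemma.

Suppose now that $\limsup s\log b_n/\log n\ge1$. Put $r_0=1$ and $\varepsilon_k=1/(k+3)$. Given $r_{k-1}$, choose $n=n_k$ larger than the preceding choices, large enough for Lemma 4 with $\varepsilon=\varepsilon_k$, and such that
$$b_n^s\ge n^{1-\varepsilon_k/4},\qquad n^{\varepsilon_k/4}\ge\max\{k,r_{k-1}^s\}.$$
Choose a multiple $r_k\ge b_n$ of $2r_{k-1}$. Let $(\xi^k_t)$ be given by Lemma 4 with $F=\{0,\ldots,r_k/r_{k-1}-1\}^s$, independently for different $k$. Put
$$X_t=\sum_{k\ge1}\xi^k_t/r_k.$$
This sequence is stationary, and each $X_t$ is uniform on the unit cube. The coefficient $\rho(q)$ of the $k$th component tends to zero and is at most $6\varepsilon_k$. So their supremum tends to zero, and $(X_t)$ is strongly mixing.

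Take $n=n_k$. With probability at least $1-\varepsilon_k$, the sample lies in at most
$$r_{k-1}^s\,n^{1-3\varepsilon_k/4}\le n^{1-\varepsilon_k/2}$$
cubes of side at most $1/b_n$. For fixed $A>0$, enlarge each cube by $A/b_n$ on every side. Their union has volume at most $(2A+1)^s/k$, while the integral of $h_{n,b_n}$ over it is at least $\int_{[-A,A]^s}G$. Since $A$ is arbitrary, the $L^1$ error tends to 2 in probability along $n_k$. This contradicts (iii) and completes the proof.

**Proof of Theorem 3.** Let $x$ satisfy (A). Since $K\ge1/2$ near zero,
$$p_b(x)\ge b^{-s-o(1)}\qquad(b\to\infty).\tag{14}$$
For $0\le g\le1$, Fubini's theorem gives
$$\int K(b\,d(x,u))g(u)\,P(du)=\int_0^\infty\Big(\int_{S(x,z/b)}g\,dP\Big)|K'(z)|\,dz.\tag{15}$$
For fixed $r>0$, the part with $z>rb$ is at most $Ce^{-rb}$, which is $o(p_b(x))$ by (14). There are two consequences. First, if the convergence in (B) holds for $g$ at $x$, then (15) divided by $p_b(x)$ tends to $g(x)$. Second, if $x,y$ satisfy (A) and $R(x,y)$ exists in $[0,\infty]$, then
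$$p_b(x)/p_b(y)\to R(x,y).\tag{16}$$

Let
$$A_n=\{x:P(S(x,r))\ge r^{s+1}\text{ for all }0<r\le1/n\}.$$
Each $x$ satisfying (A) belongs to $A_n$ for all large $n$. Put $r_n=n^{-1-1/s}$ and choose a maximal $r_n$-separated subset of $A_n$. The spheres of radius $r_n/3$ about its points are disjoint, so it has at most $(3/r_n)^{s+1}$ points.

Let $\mathcal F_n$ consist of the tests $K(b\,d(x,\cdot))$ with $x$ in this subset and $b\in[1,n^{1/s}]$ a multiple of $1/n$. These families are polynomial. The functions $K'(z)$ and $zK'(z)$ are bounded. Hence every $K(b\,d(x,\cdot))$ with $x\in A_n$ and $1\le b\le n^{1/s}$ is uniformly within $O(1/n)$ of a member of $\mathcal F_n$. For all such $x,b$, Theorem 1 gives
$$p_{n,b}(x)\le(1+\varepsilon)p_b(x)+O(n^{\varepsilon-1})+\frac1n\sum_{1\le t\le n,\ L_t>n}K(b\,d(x,X_t)),\tag{17}$$
with a nonrandom constant in the error term.

Put $g_N(u)=\Pr(L_0>N\mid X_0=u)$. These functions decrease to zero almost everywhere. Carry out this construction for each of $\varepsilon=1/2,1/3,\ldots$. Let $M_1$ be the set of $x$ satisfying (A) at which, for each of these $\varepsilon$, the convergence in (B) holds for every $g_N$, and $g_N(x)\to0$. Then $P(M_1)=1$.

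Let $x\in M_1$, take $\varepsilon<1-\gamma s$, and let $n,b\to\infty$ with $b\le n^\gamma$. By (14), the error term in (17) is $o(p_b(x))$. For $n\ge N$, the last term has expectation at most (15) with $g=g_N$. Therefore
$$\limsup E\left(\frac{p_{n,b}(x)}{p_b(x)}-1\right)^+\le\varepsilon+g_N(x).$$
Let $N\to\infty$ and then $\varepsilon\to0$. The ratio has mean one, so (4) follows. Together with (16), this gives the convergence of $R_{n,b_n}$ in probability.

Finally, let $w_n=\lceil n^\theta\rceil$ with $\gamma s<\theta<1$, and fix $\delta>0$. Let $f^{(n)}$ be the test of width $w_n$ which indicates that the kernel average at $x$ over a run of $w_n$ observations differs from $p_{b_n}(x)$ by more than $\delta p_{b_n}(x)$. For large $n$ we have $b_n\le w_n^{\gamma/\theta}$, and $\gamma/\theta<1/s$. So (4) gives $Ef^{(n)}\to0$.

By the Corollary, applied to $f^{(n)}$ and $1-f^{(n)}$, the proportion of such runs in the sample tends to zero a.s. It is eventually below one half, and then
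$$|p^*_{n,b_n}(x)/p_{b_n}(x)-1|\le\delta.$$
The same holds at $y$. Since $\delta$ is arbitrary, (16) completes the proof.
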